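# Softmax Attention on Manifolds: Curvature, Temperature, and Computational Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Once its logits are large, softmax attention over $n$ tokens needs quadratic time and linear memory in the worst case. This paper determines how far these costs fall when the keys lie on an unknown $d$-dimensional manifold in a space of much higher dimension. We split each logit into a tangential term and a curvature term. The split lets us group any set of keys into few cells such that, for every query, each cell has either negligible weight or nearly constant logits.

For manifolds of bounded volume and reach bounded below, at inverse temperature $\beta$, we obtain a deterministic streaming algorithm with inverse-polynomial error whose memory and time per token are $\min\{n,\beta^{d/2}\}\,n^{o(1)}$. Clustering the keys into balls gives $\beta^d$ in place of $\beta^{d/2}$. Our memory is optimal unconditionally, and our time is optimal under the Strong Exponential Time Hypothesis (SETH). For every Hölder smoothness $s>1$, we also find the optimal memory, the optimal query time, and the temperature at which subquadratic computation becomes impossible.

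## 1 Introduction

An attention head compares a query with every stored key and averages the corresponding values with softmax weights. Evaluated directly on $n$ tokens, it takes quadratic time and keeps a cache of linear size. These two costs limit the context length of Transformers.

The obstacle to approximation is temperature. When logits are small, a low-degree polynomial replaces the exponential and gives almost linear time. When the logits and the head dimension are polylogarithmic in $n$, SETH already rules out truly subquadratic algorithms (Alman and Song, 2023). Linear memory is also necessary in general (Haris and Onak, 2025). Large logits cannot be assumed away, since a head needs them to single out a few tokens from a long context.

The manifold hypothesis suggests a way around these bounds, because keys may have few degrees of freedom even when they have many coordinates. Existing tools make limited use of this structure. Algorithms for low-rank keys do not apply, as a single curve can span the ambient space. Clustering does apply, but it needs balls of radius about $1/\beta$, and a $d$-dimensional manifold requires $\beta^d$ of them. This leaves two questions.

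**Q1**: *What time and memory does attention require when its keys lie on an unknown low-dimensional manifold?*

**Q2**: *Does the answer depend only on the dimension, or do curvature and smoothness change the exponents?*

### 1.1 Contribution

Our starting point is an idea from the analysis of diffusion models by Zhang et al. (2026). They write a Gaussian exponent near a manifold as an intrinsic part plus a curvature interaction. The interaction is quadratically small, so a tensor expansion of low degree handles all ambient directions. We apply this idea to attention logits.

Their setting provides an atlas, a density bounded below, and inputs close to the manifold. We have none of these. In their place we prove a packing theorem for arbitrary sets of keys (Theorem 2). It leads to algorithms (Theorems 3 and 4), which we match with lower bounds (Theorems 5 and 6).

**Theorem 1 (Informal).** *Let the keys lie on an unknown $d$-dimensional manifold of smoothness $s>1$ in $\mathbb R^D$, where $\omega(\log n)\le D\le n^{o(1)}$. Up to factors $n^{o(1)}$, and assuming SETH for lower bounds on time:*

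1. *The optimal memory is $\min\{n,\beta^{d/\min\{s,2\}}\}$.*
2. *The optimal query time after polynomial preprocessing is $\min\{n,\beta^{d/s}\}$. For $s\le2$, the optimal total time for $n$ queries is $n$ times this quantity, and one streaming algorithm is optimal in both time and memory.*
3. *For $\beta=n^b$, truly subquadratic time is possible exactly when $b<s/d$. If the queries also lie on such a manifold, the condition becomes $b<2s/d$.*

Manifolds of positive reach are the case $s=2$.

### 1.2 Related Work

**Time.** Duman Keles et al. (2023) and Alman and Song (2023) prove conditional quadratic lower bounds, and Haverbeck et al. (2026) study hardness at coarser accuracy. Gupta et al. (2025) obtain subquadratic time at any temperature when the dimension, or the linear rank, is constant. Huang and Chen (2026) improve the bounds in fixed dimension. Our keys may have full rank in dimension $n^{o(1)}$. Theorem 4 uses the method of Gupta et al., summing polynomials over a halfspace, for the tangential part of each logit.

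**Memory.** Zandieh et al. (2024) compress the cache when keys form few tight clusters. Haris and Onak (2025) and Chen et al. (2026) bound streaming memory in terms of ambient parameters. The closest work on exponents is that of Sui et al. (2026), who obtain approximate rank of order $\beta^{r/2}$ in terms of a linear interaction dimension $r$. We obtain the corresponding exponent for curved key sets and unrestricted queries, with a streaming algorithm. One case of our memory lower bound uses their paraboloid configuration.

**Techniques.** Storing Taylor moments in cells goes back to multipole methods and the fast Gauss transform (Greengard and Strain, 1991). Our cells are variants of Macbeath regions from convex approximation (Abdelkader and Mount, 2018). The square-root saving in that subject is due to Dudley (1974), and Arya et al. (2012) count regions using products of dual volumes. Those bounds have the ambient dimension in the exponent. We reach the intrinsic dimension by combining the curvature split with the change of variables of Minty (1962).

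**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\mathcal B(r)$ for the closed ball of radius $r$ about the origin, and $x^{\otimes i}$ for a tensor power. The letter $C$ denotes constants depending only on the fixed parameters of Section 2. The symbol $\Lambda$ denotes any factor of the form
$$\exp\Big(O\big(\sqrt{\log n\cdot\log(D\log n)}\big)\Big).$$
For $D=n^{o(1)}$, such a factor is $n^{o(1)}$ and absorbs polynomials in $D$ and $\log n$. Throughout, $n$ is sufficiently large.

## 2 Preliminary: Smooth Manifold and Softmax Attention

### 2.1 Smooth Manifold

**Definition 1.** Let $s>1$, put $s_0=\lceil s\rceil-1$, and let $A\ge1$ be an integer. A *$(d,s,A)$-manifold* is a union of at most $A$ patches $F([0,1]^d)\subset\mathbb R^D$, each satisfying the following conditions.

1. The derivatives of $F$ of orders $1,\dots,s_0$ have norm at most $A$, and the last is $(s-s_0)$-Hölder with constant $A$.
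2. $\|F(u)-F(u')\|\ge\|u-u'\|/A$ for all $u,u'$.

Boundaries and intersecting patches are allowed. We set $\sigma=\min\{s,2\}$.

**Remark (Positive reach).** A closed smooth $d$-dimensional submanifold with reach at least $\tau$ is, at scale $\tau$, a graph over its tangent space with second derivatives $O(1/\tau)$ (Fefferman et al., 2023, Lemma 3.4). If its volume is at most $V$, then $O(V/\tau^d)$ such graphs cover it. It is therefore a $(d,2,A)$-manifold, with $A$ depending only on $d,\tau,V$.

### 2.2 Softmax Attention

A token is a pair $(k_j,v_j)$ with $\|k_j\|\le1$ and $|v_j|\le1$. For a query $\|q\|\le1$, define
$$\mathrm{Att}(q)=\frac{\sum_j w_jv_j}{\sum_j w_j},\qquad w_j=e^{\beta\langle q,k_j\rangle}.$$
Vector values are treated one coordinate at a time. We seek $\mathrm{Att}(q)$ to additive error $\epsilon$ in three models.

- **Streaming.** Up to $n$ tokens arrive one by one, and each query refers to the tokens seen so far. This includes causal attention.
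- **Static.** The $n$ tokens are preprocessed before queries arrive.
- **Batch.** The $n$ tokens and $n$ queries are given together.

**Assumption 1 (Parameters).** The positive numbers $d,s,A,b,c_0,c_1$ are fixed. We have $\beta=\lceil n^b\rceil$, $\epsilon=n^{-c_1}$ and $D=n^{o(1)}$. Input coordinates are fixed-point numbers with $O(\log n)$ bits.

**Assumption 2 (Key Domain).** All keys lie within distance $\delta=n^{-c_0}/\beta$ of a $(d,s,A)$-manifold.

The manifold is never given to the algorithm. The keys need not be random or dense in it.

## 3 Structure in Attention Logits for Manifold Keys

### 3.1 Warmup: Keys on a Line

Suppose the keys fill a segment. A query whose logit has slope $p$ along the segment gives appreciable weight only to keys within $O(\log n/|p|)$ of one endpoint. Keys far from both endpoints matter only when the slope is small, so they can share long cells. Cells of length $1/\beta$ are needed only near the ends.

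If the segment is bent into a parabola, every key becomes the maximizer of some query. Near that key the logit falls quadratically, which suggests cells of length $\beta^{-1/2}$. A good cell must therefore adapt both to curvature and to the boundary of the key set.

### 3.2 Nonlinear Manifold Keys

On a curved patch, the linear description acquires one extra term.

**Lemma 1 (Logit decomposition).** *Let $k,k'$ lie within $\delta$ of $F(u),F(u')$, and let $J$ be the Jacobian of $F$ at $u$. For $\|q\|\le1$,*
$$\beta\langle q,k'-k\rangle=\underbrace{\langle\beta J^\top q,\;u'-u\rangle}_{\text{tangential term}}+\underbrace{E}_{\text{curvature term}},\qquad |E|\le A\beta\|u'-u\|^\sigma+2\beta\delta.$$

At distances below $\beta^{-1/\sigma}$, a query thus acts through its slope $\beta J^\top q\in\mathbb R^d$. We now define cells using the keys alone. For a finite set $S$ of keys and $k\in S$, put
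$$g_S(q,k)=\beta\max_{k'\in S}\langle q,k'-k\rangle,\qquad Q_S(k)=\{q:\|q\|\le1,\ g_S(q,k)\le1\},$$
$$\|w\|_{S,k}=\beta\max_{q\in Q_S(k)}|\langle q,w\rangle|.$$
The gap $g_S(q,k)\ge0$ is the amount by which the logit of $k$ falls short of the maximum. The convex set $Q_S(k)$ contains the queries for which $k$ is nearly maximal. The gap is positively homogeneous in $q$, so $q/\max\{1,g_S(q,k)\}\in Q_S(k)$. Hence
$$\beta|\langle q,w\rangle|\le\|w\|_{S,k}\max\{1,g_S(q,k)\}\qquad\text{for all }\|q\|\le1.\tag{1}$$
Logits in a small ball of this norm are therefore nearly equal, unless all of them are far below the maximum. The next theorem shows that few such balls are needed.

**Theorem 2 (Packing).** *Let $\beta\ge1$, $0<\eta\le1$ and $\beta\delta\le\eta/(20A)$. Let $S$ be a finite set within distance $\delta$ of a $(d,s,A)$-manifold. If $k_1,\dots,k_m\in S$ satisfy $\|k_j-k_i\|_{S,k_i}>\eta$ for all $i<j$, then*
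$$m\le C\eta^{-2d}\beta^{d/\sigma},$$
*where $C$ depends only on $d$ and $A$.*

Both results are proved in Appendix A.

**Origin of the Square Root.** Take $s=2$. Pairs consisting of a position and a slope range over a region of $\mathbb R^{2d}$ with volume about $\beta^d$. Each cell, together with the slopes for which it matters, occupies volume at least of order $\eta^d$. Lemma 1 shows that these slopes form a nearly monotone relation with position, after a linear correction. This confines the pairs that matter to volume about $\beta^{d/2}$.

**Dependence on the Embedding.** The bound involves neither $D$ nor $|S|$. Its proof does not use condition 2 of Definition 1. It therefore also covers keys $k=Wx$ obtained from manifold data $x$ by any linear contraction $W$, as does Theorem 3 below.

## 4 Approximating Attention using Tensor Moments

**Theorem 3 (Streaming attention).** *Suppose Assumptions 1 and 2 hold, and let $N=\min\{n,\beta^{d/\sigma}\}$. A deterministic streaming algorithm answers every query to error $\epsilon$ using $N\Lambda$ bits of memory, time $N\Lambda$ per query, and total time $nN\Lambda$ for all insertions. The algorithm is given only $n,D,\beta,\epsilon$.*

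The proof is in Appendix B.1 and is outlined in Section 4.2.

**Adaptivity.** The answers are accurate for every input. Assumption 2 is used only to bound the cost, and the algorithm never estimates a dimension, a reach or a tangent space.

**Approximate Rank.** For any query, the approximate weights in the proof are a linear combination of $N\Lambda$ fixed vectors. The normalized attention matrix is thus within $\epsilon$, in the $\ell_1$ norm of every row, of a matrix of rank at most $N\Lambda$.

### 4.1 Higher Smoothness and Manifold Queries

For $s>2$, additional smoothness saves time if more memory is available.

**Theorem 4 (Static and batch attention).** *Suppose Assumptions 1 and 2 hold, with their constants known. Deterministic algorithms achieve error $\epsilon$ with the following costs.*

1. *Polynomial preprocessing and query time $\min\{n,\beta^{d/s}\}\Lambda$.*
2. *Batch time $n^{2-\Omega(1)}$ if $b<s/d$.*
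3. *Batch time $n^{2-\Omega(1)}$ if the queries lie within $\delta$ of a $(d',s',A)$-manifold, with $d',s'$ fixed and known, and $b<s/d+s'/d'$.*

*The same holds for logits $\beta\langle q,Wk\rangle$, where $W$ is a given matrix with $\|W\|\le1$.*

The proof is in Appendix B.2. Part 3 covers self-attention on manifold tokens, with $W$ the product of the transposed query matrix and the key matrix.

### 4.2 Proof Sketch of Theorem 3

**Step 1. Forming cells.** We choose centers greedily and attach to each center the keys close to it in its own norm. An ellipsoid approximates this norm. Theorem 2 bounds the number of centers.

**Step 2. Merging cells.** Each cell stores tensor moments of low degree. Blocks of equal length are merged by clustering their centers and adding their moments. New tokens only increase gaps, so earlier cells remain valid.

**Step 3. Answering a query.** We discard cells whose centers have small logits. In every other cell, the logits are close enough for a short Taylor expansion, which we evaluate from the moments.

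## 5 Memory and Time Lower Bounds

In this section $D=\omega(\log n)$, and $A$ exceeds a constant determined by the intrinsic dimensions and smoothness orders. The bounds apply to randomized algorithms that achieve error $1/8$ on each fixed query with probability $2/3$. They hold even for keys exactly on the manifold. Proofs are in Appendix C.

### 5.1 Memory

**Theorem 5.** *Every streaming algorithm for inputs satisfying Assumptions 1 and 2 uses at least $\min\{n,\beta^{d/\sigma}\}/\operatorname{polylog}n$ bits on some input.*

Theorem 3 therefore has the optimal memory exponent for every $s>1$. Smoothness beyond bounded curvature does not reduce it.

### 5.2 Time

**Theorem 6.** *Assume SETH for randomized algorithms. Let $a=\min\{1,bd/s\}$ and $\xi>0$. For inputs satisfying Assumptions 1 and 2, none of the following is possible.*

1. *Polynomial preprocessing with query time $O(n^{a-\xi})$.*
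2. *Batch time $O(n^{1+a-\xi})$.*
3. *Batch time $O(n^{2-\xi})$ for queries on a $(d',s',A)$-manifold, when $b\ge s/d+s'/d'$.*

Theorems 3–6 together give Theorem 1.

**Separation of Time and Memory.** If $s>2$ and $2/d\le b<s/d$, attention can be computed in truly subquadratic time although its cache requires $n^{1-o(1)}$ bits.

**Distance to the Manifold.** The constant $c_0$ in Assumption 2 may be arbitrarily small. The scale $1/\beta$ is necessary: both worst-case barriers return at distance $\beta^{-1}\log^6n$ (Appendix C.3).

## 6 Conclusion

On manifolds of positive reach, the memory and the time per token of softmax attention are both $\min\{n,\beta^{d/2}\}$, up to subpolynomial factors and under SETH for the time lower bound. Bounded curvature halves the exponent given by covering numbers. For all $s>1$, we have also determined the memory, the static query time and the subquadratic threshold. We have not determined the exact batch exponent below that threshold when $s>2$ or when the queries are also restricted to a manifold.

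## A Proofs in Section 3

### A.1 Proof of Lemma 1

Definition 1 gives $\|J(u)-J(u')\|\le A\|u-u'\|^{\sigma-1}$ for the Jacobian. Integrating along a segment yields
$$\|F(u')-F(u)-J(u)(u'-u)\|\le A\|u'-u\|^\sigma.\tag{2}$$
Replacing $F(u),F(u')$ by $k,k'$ adds at most $2\delta$. Now take the inner product with $\beta q$. ∎

### A.2 Proof of Theorem 2

At the cost of a factor $A$, we may assume that all $k_i$ are near one patch, so that $\|k_i-F(u_i)\|\le\delta$. Write $J_i=J(u_i)$ and set
$$\theta=\frac{\eta}{20A},\qquad r=(\theta/\beta)^{1/\sigma}\le1.$$
Then $\beta\delta\le\theta$ and $\beta r^\sigma=\theta$. Define compact convex subsets of $\mathbb R^d$ by
$$P_i=\beta J_i^\top Q_S(k_i)+\mathcal B(1/r),\qquad U_i=\{w:|\langle p,w\rangle|\le\theta\text{ for all }p\in P_i\}.$$
Both summands of $P_i$ contain zero. Consequently,
$$w\in U_i\quad\Longrightarrow\quad\|w\|\le r\ \text{ and }\ \|J_iw\|_{S,k_i}\le\theta.\tag{3}$$
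We bound the volume of $\Sigma=\bigcup_i(u_i+U_i)\times P_i$ from both sides.

**Step 1. Each product has volume at least $(2\theta/d)^d/d!$.** Choose $p_1,\dots,p_d\in P_i$ to maximize $V=|\det(p_1,\dots,p_d)|>0$. By maximality and Cramer's rule, every point of $P_i$ is a combination of these vectors with coefficients in $[-1,1]$. Thus $U_i$ contains
$$\{w:|\langle p_l,w\rangle|\le\theta/d\text{ for all }l\},$$
whose volume is $(2\theta/d)^d/V$. Meanwhile $P_i$ contains the simplex with vertices $0,p_1,\dots,p_d$, whose volume is $V/d!$.

**Step 2. The sets $u_i+U_i$ are disjoint.** Suppose $u_i+w=u_j+w'$ with $i<j$, $w\in U_i$ and $w'\in U_j$. Then $\|u_j-u_i\|\le2r$. By (2) and the Hölder bound on the Jacobian,
$$k_j-k_i=J_iw-J_jw'+e,\qquad\|e\|\le A(2r)^\sigma+A(2r)^{\sigma-1}r+2\delta.$$
In particular, $\beta\|e\|\le8A\theta$.

Take $q\in Q_S(k_i)$ and put $t=\beta|\langle q,k_j-k_i\rangle|$. Then $g_S(q,k_j)\le1+t$. Equations (1) and (3) give
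$$t\le\theta+\theta(1+t)+8A\theta.$$
Hence $t\le10A\theta/(1-\theta)\le\eta$. Maximizing over $q$ contradicts $\|k_j-k_i\|_{S,k_i}>\eta$.

**Step 3. The union has volume at most $Cr^{-d}$.** Fix $i,j$ and write $\rho=\|u_j-u_i\|/r$. Every $q\in Q_S(k_i)$ satisfies $\beta\langle q,k_j-k_i\rangle\le1$. By Lemma 1, every $p\in P_i$ therefore satisfies
$$\langle p,u_j-u_i\rangle\le1+A\theta\rho^\sigma+2\theta+\rho\le2+\rho^2.$$
Here we used $A\theta\le1/20$, $\rho^\sigma\le1+\rho^2$ and $\rho\le(1+\rho^2)/2$. Exchanging $i,j$ and adding gives
$$\langle p-p',u_j-u_i\rangle\le4+2\rho^2\qquad(p\in P_i,\ p'\in P_j).\tag{4}$$

Consider the volume-preserving map $(u,p)\mapsto(u,z)$, where $z=p+3u/r^2$. Suppose $(u,p)$ in the $i$-th product and $(u',p')$ in the $j$-th have the same $z$. Then (3) implies
$$\langle p-p',u_j-u_i\rangle=\frac3{r^2}\langle u'-u,u_j-u_i\rangle\ge3\rho^2-6\rho.$$
Together with (4), this gives $\rho<7$, so $\|u-u'\|\le9r$. Every section at fixed $z$ thus has volume at most $Cr^d$.

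On $\Sigma$ we have $\|p\|\le A\beta+1/r$ and $\|u\|\le\sqrt d+1$. Since $\beta\le r^{-2}$, it follows that $\|z\|\le Cr^{-2}$. Fubini's theorem gives $\operatorname{vol}\Sigma\le Cr^{-2d}r^d$.

Combining the three steps,
$$m\le C\theta^{-d}r^{-d}=C\theta^{-d-d/\sigma}\beta^{d/\sigma}\le C\eta^{-2d}\beta^{d/\sigma}.\qquad∎$$

## B Proofs in Section 4

Set
$$\gamma=\left\lceil\sqrt{\frac{\log n}{\log(D\log n)}}\right\rceil,\qquad L=\lceil1+2\log(8n/\epsilon)\rceil.$$
Let $\zeta\le1/2$ be the largest power of two not exceeding $(\epsilon/48)^{1/\gamma}$. Both $D^\gamma$ and $1/\zeta$ are at most $\Lambda$. For $T_m(t)=\sum_{i<m}t^i/i!$, Taylor's theorem gives
$$|T_\gamma(t)-e^t|\le\frac{\epsilon}{24}e^t\qquad(|t|\le\zeta).\tag{5}$$

It suffices to compute $\sum_j\tilde w_j$ and $\sum_j\tilde w_jv_j$ for weights satisfying
$$\sum_j|\tilde w_j-w_j|\le\frac\epsilon4\sum_jw_j.\tag{6}$$
Each sum below is evaluated with exact rationals, except for one scalar exponential per cell or block. We evaluate these in floating point to relative error $\epsilon/24$, which raises the factor in (6) to at most $\epsilon/3$. Since $|v_j|\le1$, the resulting ratio has error at most $(2\epsilon/3)/(1-\epsilon/3)<\epsilon$. All bit lengths are absorbed in $\Lambda$.

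### B.1 Proof of Theorem 3

Put $\kappa=(D+1)\sqrt D$, $\mu=\zeta/(L+2)$ and $\eta=\mu/(4\lceil\log_2n\rceil)$. Then $\kappa/\eta\le\Lambda$.

We use the following result (Grötschel et al., 1988, Theorem 4.6.1). Given a separation oracle for a convex body $Q\subset\mathbb R^D$, with known inner and outer radii, one can find in oracle-polynomial time a point $o$ and an origin-centered ellipsoid $\mathcal E$ such that
$$o+\mathcal E\subset Q\subset o+\kappa\mathcal E.$$

**Lemma 2 (Reduction).** *Given a set $S$ of keys, one can find in time $|S|^2\Lambda$ and space $|S|\Lambda$ a subset $S'$ and an assignment of each $k\in S$ to some $c\in S'$ with $\|k-c\|_{S,c}\le\eta$. Under Assumption 2, $|S'|\le\beta^{d/\sigma}\Lambda$.*

*Proof.* Choose an unassigned key $c$. The body $Q_S(c)$ lies between $\mathcal B(1/(2\beta))$ and $\mathcal B(1)$. Its separation oracle checks $|S|$ linear constraints and one norm constraint. Compute $o$ and $\mathcal E$, and define
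$$\nu(w)=\beta\Big(|\langle o,w\rangle|+\kappa\max_{x\in\mathcal E}\langle x,w\rangle\Big).$$
The two inclusions give $\|w\|_{S,c}\le\nu(w)\le\kappa\|w\|_{S,c}$. Assign to $c$ every unassigned $k$ with $\nu(k-c)\le\eta$. Repeat, keeping $S$ fixed in the definition of the norms.

Each round costs $|S|\Lambda$. The successive centers satisfy $\|c_j-c_i\|_{S,c_i}>\eta/\kappa$ for $i<j$. Since $\beta\delta=n^{-c_0}\le\eta/(20A\kappa)$ for large $n$, Theorem 2 bounds their number. ∎

**Insertion.** We use the binary merging scheme of Bentley and Saxe (1980). A summary at level $\ell$ represents a block $B$ of $2^\ell$ tokens. Each token $j$ is implicitly assigned to a center $c(j)$, which is a key in $B$. The summary stores each center $c$ and its moments
$$\sum_{c(j)=c}k_j^{\otimes i},\qquad\sum_{c(j)=c}v_jk_j^{\otimes i},\qquad0\le i<\gamma.$$
A new token forms a summary at level zero. Whenever two summaries have the same level, we apply Lemma 2 to the union of their centers and add the moments of centers assigned together. This produces one summary at the next level.

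Write $g_B$ for the gap relative to all keys of $B$. We claim that, for every $j\in B$ and $\|q\|\le1$,
$$\left|\log\frac{1+g_B(q,k_j)}{1+g_B(q,c(j))}\right|\le2\ell\eta.\tag{7}$$
This is immediate at level zero. Enlarging $B$ adds the same nonnegative number to both gaps, which preserves the inequality. When a merge assigns an old center $k\in S$ to $c$, equation (1) and $g_S\le g_B$ give
$$|g_B(q,k)-g_B(q,c)|=\beta|\langle q,k-c\rangle|\le\eta\,(1+g_B(q,c)).$$
The left side of (7) therefore grows by at most $2\eta$, proving the claim.

**Query.** Let $g$ be the gap relative to all current tokens. By (7),
$$|g(q,k_j)-g(q,c(j))|\le\mu\,(1+g(q,c(j))).\tag{8}$$
Let $\lambda$ be the largest logit of a stored center. Applying (8) to a key of gap zero shows that its center has gap at most $\mu/(1-\mu)\le1$. The largest logit of any key thus lies in $[\lambda,\lambda+1]$.

If $\beta\langle q,c\rangle<\lambda-L$, set $\tilde w_j=0$ for the tokens assigned to $c$. Here $g(q,c)>L$, so (8) gives $g(q,k_j)\ge(L-1)/2$. All discarded tokens together carry at most a fraction $ne^{-(L-1)/2}\le\epsilon/8$ of the weight.

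Every other center has $g(q,c)\le L+1$. By (8), its tokens satisfy $\beta|\langle q,k_j-c\rangle|\le\mu(L+2)=\zeta$. Set
$$\tilde w_j=e^{\beta\langle q,c\rangle}\,T_\gamma\big(\beta\langle q,k_j-c\rangle\big).$$
Equation (5) now proves (6). The polynomial factor is a linear combination of $\langle q^{\otimes i},k_j^{\otimes i}\rangle$ for $i<\gamma$. Both required sums are therefore obtained from the stored moments in time $\Lambda$ per center.

**Cost.** There are $O(\log n)$ summaries. At level $\ell$ a summary has at most $\min\{2^\ell,N\Lambda\}$ centers, which gives the memory and query bounds. A merge of two such summaries costs $2^\ell N\Lambda$, and there are at most $n/2^{\ell+1}$ of these merges. Summing over levels gives total time $nN\Lambda$. ∎

### B.2 Proof of Theorem 4

**Lemma 3 (Local subspaces).** *Given $r\in(0,1]$ and $n$ points within $\delta$ of a $(d,s,A)$-manifold, one can partition them into $O(r^{-d})$ groups in time $nr^{-d}\Lambda$. For each group one also obtains a linear subspace, of dimension at most a constant $R$, within distance $C(r^s+\delta)$ of all its points.*

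*Proof.* Let $\bar r=\max\{r,\delta\}$ and cluster greedily with radius $4\bar r$. Nearest manifold points of distinct centers are $2\bar r$-separated. Since the patches are Lipschitz, there are $O(\bar r^{-d})$ centers.

Within one group, nearest manifold points in the same patch have parameters at most $10A\bar r$ apart, by condition 2 of Definition 1. The Taylor polynomial of degree $s_0$ approximates this part of the patch to error $C\bar r^s$. Its coefficients span at most $\binom{d+s_0}{d}$ dimensions. Thus the group lies within $\Delta=C(r^s+\delta)$ of some subspace of dimension at most $R=A\binom{d+s_0}{d}$.

To find a comparable subspace, use pivoted Gram–Schmidt. Choose $x_i$ farthest from the span of its predecessors, and let $\rho_i$ be its distance. Stop after $R$ choices or when that distance vanishes. We must bound the next distance $\rho_{R+1}$ when it is positive.

In that case $X=[x_1,\dots,x_{R+1}]$ factors as $Q\operatorname{diag}(\rho_i)U$, where $Q$ has orthonormal columns and $U$ is unit upper triangular. Pivoting makes $\rho_i$ nonincreasing and $|U_{ij}|\le1$, so $\|U^{-1}\|\le(R+1)2^R$. The least singular value of $X$ is at least $\rho_{R+1}/\|U^{-1}\|$. It is at most $\sqrt{R+1}\,\Delta$, because $X$ is that close to a matrix of rank at most $R$. Hence $\rho_{R+1}\le C\Delta$. ∎

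**Lemma 4 (Block evaluation).** *Fix $R$. There is $C_R\ge1$ such that $m\le n$ triples $(z_j,y_j,v_j)\in\mathbb Q^R\times\mathbb Q^D\times[-1,1]$ can be preprocessed in time $m^{C_R}\Lambda$ with the following guarantee. Given $(p,x)$ with $|\langle p,z_j\rangle|\le2\beta$ and $|\langle x,y_j\rangle|\le\zeta$ for all $j$, one can compute in time $\Lambda$ the two sums for weights satisfying (6), where*
$$w_j=\exp(\langle p,z_j\rangle+\langle x,y_j\rangle).$$

*Proof.* In fixed dimension, $m$ hyperplanes can be preprocessed in polynomial time so that the face of their arrangement containing a point is found in $O(\log m)$ operations (Dobkin and Lipton, 1976; Chazelle, 1993). Apply this to the hyperplanes $\{(p,t):\langle p,z_j\rangle=t\}$.

Each of the polynomially many faces determines the set $\{j:\langle p,z_j\rangle\ge t\}$. Over each such set, store the sums of all monomials of degree below $8L$ in $z_j$ and below $\gamma$ in $y_j$, with and without the factor $v_j$. There are at most $\Lambda$ such monomials.

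Given a query, find $\lambda=\lfloor\max_j\langle p,z_j\rangle\rfloor$ by binary search. Discard the indices with $\langle p,z_j\rangle<\lambda-L$. Their fraction of the total weight is at most $ne^{1-L}\le\epsilon/8$. For the others, put
$$\tilde w_j=e^\lambda\,T_{8L}(\langle p,z_j\rangle-\lambda)\,T_\gamma(\langle x,y_j\rangle).$$
On $[-L,1]$, the relative error of $T_{8L}$ is at most $e^{L+1}L^{8L}/(8L)!\le e^{1-7L}\le\epsilon/48$. With (5), the product has relative error at most $\epsilon/8$. The sums follow from the monomials stored for the face containing $(p,\lambda-L)$. ∎

**Part 1.** Apply Lemma 3 with $r^s=\zeta/(2C\beta)$, where $C\ge1$ is the constant of that lemma. Let $\Pi$ be the orthogonal projection onto a group's subspace. Then
$$\beta\langle q,Wk_j\rangle=\beta\langle W^\top q,\Pi k_j\rangle+\beta\langle W^\top q,(I-\Pi)k_j\rangle.$$
The first term is an inner product in at most $R$ dimensions. The second has absolute value at most $C\beta(r^s+\delta)\le\zeta$. Apply Lemma 4 to each of the at most $\min\{n,\beta^{d/s}\Lambda\}$ groups and add the results. Inequality (6) is preserved under this addition.

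**Part 3.** Choose $\xi\in(0,1)$ with $b<(1-\xi)(s/d+s'/d')$. Apply Lemma 3 to the keys with $r=n^{-(1-\xi)/d}$ and to the queries with $r'=n^{-(1-\xi)/d'}$. This takes time $n^{2-\xi}\Lambda$ and gives $O(n^{1-\xi})$ groups on each side.

For a key group and a query group with projections $\Pi,\Pi'$, write
$$\langle q,Wk\rangle=\langle q,W\Pi k\rangle+\langle\Pi'q,W(I-\Pi)k\rangle+\langle(I-\Pi')q,W(I-\Pi)k\rangle.$$
The first two terms form an inner product of constant dimension. After multiplication by $\beta$, the last has absolute value at most
$$C\beta(r^s+\delta)\big((r')^{s'}+\delta\big)=n^{-\Omega(1)}\le\zeta.$$
Thus Lemma 4 applies, with some constant exponent $C_*\ge1$.

Split the key groups into $O(n/m)$ pieces of size at most $m=\lceil n^{\xi/C_*}\rceil$. Preprocessing each piece for each query group costs $n^{1-\xi}(n/m)m^{C_*}\Lambda=n^2\Lambda/m$ in total. Evaluating every query on every piece also costs $n^2\Lambda/m$. Both costs are $n^{2-\Omega(1)}$.

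**Part 2.** Repeat the preceding argument with $b<(1-\xi)s/d$, a single query group and $\Pi'=0$. The last term is then at most $C\beta(r^s+\delta)\le\zeta$. ∎

## C Proofs in Section 5

Let $\ell$ be the largest power of two at most $\min\{D/2,\log^2n\}$, so $\ell=\omega(\log n)$. Let $c_d$ be the largest power of two at most $1/(2d)$. Unused coordinates are zero. The following is the usual bump construction from nonparametric lower bounds.

**Lemma 5.** *For $x_1,\dots,x_m$ in the unit ball of $\mathbb R^\ell$, some $(d,s,A)$-manifold in the unit ball contains points $(c_du_j,\alpha x_j)$, $j\le m$. Here the $u_j$ are dyadic grid points, $\alpha\ge m^{-s/d}/C$ is a power of two, and $A,C$ depend only on $d,s$.*

*Proof.* Let $h$ be the largest power of two with $h^{-d}\ge m$. Choose the $u_j$ as centers of distinct cubes in the grid of side $h$ on $[0,1]^d$. Let $\alpha$ be the largest power of two at most $h^s/2$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $(-1/2,1/2)^d$, with $\chi(0)=1$. Define
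$$F(u)=\Big(c_du,\ \alpha\sum_j\chi\big((u-u_j)/h\big)x_j\Big).$$
The bumps have disjoint supports, so the derivative of order $i\le s_0+1$ of the second component has norm at most $Ch^{s-i}$. Its derivative of order $s_0$ therefore changes between $u$ and $u'$ by at most
$$Ch^{s-s_0}\min\{1,\|u-u'\|/h\}\le C\|u-u'\|^{s-s_0}.$$
The first component gives condition 2 of Definition 1. ∎

### C.1 Proof of Theorem 5

Suppose $m\le n$ keys and queries satisfy
$$\beta\langle q_i,k_i-k_j\rangle\ge\log(8n)\qquad(i\ne j).\tag{9}$$
Give the keys arbitrary values $v_i\in\{-1,1\}$, and repeat the first token until there are $n$ tokens. Under query $q_i$, keys different from $k_i$ carry at most $1/8$ of the weight. Hence $|\mathrm{Att}(q_i)-v_i|\le1/4$.

The algorithm's state thus allows any chosen $v_i$ to be recovered with probability $2/3$. This is the one-way Index problem, also used by Haris and Onak (2025), and it requires $\Omega(m)$ bits (Kremer et al., 1999). It remains to achieve (9).

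For $s\ge2$, take $k_i=c_d(u_i,-\|u_i\|^2/2)$ and $q_i=c_d(u_i,1)$, with $u_i\in[0,1]^d$. The keys lie on one fixed smooth patch, and
$$\langle q_i,k_i-k_j\rangle=c_d^2\|u_i-u_j\|^2/2.$$
A dyadic grid of spacing $\Theta(\sqrt{\log n/\beta})$ gives $m=\Omega(\min\{n,(\beta/\log n)^{d/2}\})$.

For $s<2$, apply Lemma 5 to distinct vectors $x_i\in\{-1/\ell,1/\ell\}^\ell$, and take $q_i=(0,x_i)$. Then $\langle q_i,k_i-k_j\rangle\ge2\alpha/\ell^2$. Condition (9) holds with $m=\Omega(\min\{n,(\beta/\log^5n)^{d/s}\})$. ∎

### C.2 Proof of Theorem 6

The Orthogonal Vectors problem asks whether two sets of $t$ binary vectors contain an orthogonal pair, one vector from each set. Under SETH, for every $\xi'>0$ there is $C'$ such that it has no $O(t^{2-\xi'})$ algorithm in dimension $C'\log t$ (Williams, 2005). When $t$ is polynomial in $n$, such vectors can be padded to dimension $\ell$. Taking majorities over $O(\log n)$ independent runs makes all decisions below correct with high probability. We may assume $\xi<a$.

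**Encoding.** Given $x_1,\dots,x_m\in\{0,1\}^\ell$ with $m<n$, add $x_0=0$. Lemma 5 places the keys
$$k_j=(c_du_j,\,0,\,\alpha x_j/\ell)$$
on an admissible manifold. Give $k_0$ value $0$ and the other keys value $1$. Repeat token $1$ until there are $n$ tokens.

Encode $y\in\{0,1\}^\ell$ as $q=(0,*,-\alpha'y/\ell)$, where the middle block does not affect any logit. The $j$-th logit is $-\beta\alpha\alpha'\langle x_j,y\rangle/\ell^2$. Suppose that
$$\beta\alpha\alpha'\ge\ell^2\log(8n).\tag{10}$$
If $y$ is orthogonal to some $x_j$ with $j\ge1$, then $\mathrm{Att}(q)\ge1/2$. Otherwise $\mathrm{Att}(q)\le1/8$. Error $1/8$ distinguishes these cases.

**Parts 1 and 2.** Set the middle block to zero, $\alpha'=1$ and $m=\lfloor n^{a-\xi/2}\rfloor$. Then $\beta\alpha=\Omega(n^{\xi s/(2d)})$, so (10) holds.

For Part 1, suppose preprocessing takes time $O(n^K)$ for an integer $K\ge2$. Take an instance of size $t=n^{K+1}$ and split its first set into groups of size $m$. Preprocess each group and query every vector of the second set. Up to logarithmic factors, this costs
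$$(t/m)(n^K+tn^{a-\xi})=O(t^2n^{-\xi/2}),$$
which is truly subquadratic in $t$.

For Part 2, take $t=n$ and make one batch call per group. Up to logarithmic factors, the cost is $(n/m)n^{1+a-\xi}=O(n^{2-\xi/2})$. Both outcomes contradict SETH.

**Part 3.** Take $t=n$ and split both sets into groups of size $m=\lfloor n^{1-\xi/4}\rfloor$. Apply Lemma 5 also to the vectors $-y/\ell$ of each query group, using the middle block for the $d'$ base coordinates. Repeat queries until there are $n$. They lie on a $(d',s',A)$-manifold, and
$$\beta\alpha\alpha'=\Omega\big(n^bm^{-s/d-s'/d'}\big)=\Omega(n^{b\xi/4}).$$
Thus (10) holds. One batch call per pair of groups costs $O(n^{\xi/2}n^{2-\xi})$ in total, up to logarithmic factors. This again contradicts SETH. ∎

### C.3 Variants of the Hard Instances

**Closed manifolds of positive reach.** The flat cube and the paraboloid patch each lie in a fixed closed smooth hypersurface of $\mathbb R^{d+1}$. For $s=2$, the bumps in Lemma 5 come from an ambient shear $(x,y)\mapsto(x,y+\phi(x))$. The first two derivatives of this shear and its inverse are uniformly bounded. Such maps preserve an upper bound on volume and a positive lower bound on reach, up to constants (Federer, 1959, Theorem 4.19). The lower bounds therefore hold for the class in the remark of Section 2.1.

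**Thicker neighborhoods.** Suppose keys may lie at distance $\beta^{-1}\log^6n$ from the manifold. Keep the patch flat, and let $\alpha$ be the largest power of two below that distance. The sign-vector keys of Appendix C.1 then satisfy (9), and the keys of Appendix C.2 satisfy (10) with $\alpha'=1$, for $m=n-1$. The same reductions give $\Omega(n)$ memory and rule out truly subquadratic batch time under SETH.
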